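# Is Science Hard on Natural Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

Symbolic regression (SR) looks for a short formula that explains a dataset. Soubki & Cranmer (2026) showed that SR is fixed-parameter tractable (FPT) in formula size when there are few features and the constants come from a finite list, and W[1]-hard when features must be selected. Practical systems fit real constants, select features and face noise. We prove that this full task is FPT on natural data. Suppose the labels follow a formula of size $s$ with unknown real constants, up to noise of constant variance, and the $d$ features are continuous, weakly dependent and slightly perturbed in distribution. We find a formula of size at most $s$ with mean squared error $\varepsilon$ in time $\varepsilon^{-2}d\log d\cdot\log^{C(s)}(M/\varepsilon)$, where $M$ bounds the numerical range of the formula. This is almost linear in the size of the dataset. The operators may include division, exponentials and logarithms, and neither an initial guess nor identifiability is needed. When the features are given, we also obtain a $(1+\delta)$-approximation for arbitrary targets. The main tool is an adaptive polynomial partition that resolves the residual of a model with polylogarithmically many cells. We further show that the exponent 2 is optimal for statistical query algorithms, and prove lower bounds for noise of varying variance, unrestricted periodic operators and unperturbed distributions.

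## 1 Introduction

John Herschel credited most of the great discoveries of astronomy to the study of "residual phenomena". One subtracts what the current theory predicts and examines what is left. Sometimes the remainder calls for a better formula. Sometimes, as with Uranus and Neptune, it points to a quantity that the theory omitted. This paper turns that advice into an algorithm with a provable running time.

Symbolic regression (SR) asks for a small expression $f$ with $f(\mathbf x)\approx y$ on the data. It is NP-hard (Virgolin & Pissis, 2022), yet it often succeeds. Soubki & Cranmer (2026) proposed parameterized complexity as the explanation. They observed that SR is FPT in the expression size $s$ when the primitive set is finite and fixed.

That explanation has two gaps. First, laws contain real constants, and their theorem extends to these only if globally fitting the constants is itself FPT. Second, the relevant features are usually unknown. They prove that selecting them is W[1]-hard, using instances whose solutions are small. Both difficulties put $s$ in the exponent. A grid over the constants has $(1/\varepsilon)^{\Omega(s)}$ points, and there are $d^{\Omega(s)}$ choices of features. They leave open whether natural distributions, or approximation, make the problem easier.

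We show that on natural data both exponents disappear together. The output is an expression no larger than the true one, and the running time is linear in $d$ and quadratic in $1/\varepsilon$, up to logarithmic factors. Table 1 lists the results.

| Problem Variant | Result | Reference |
|---|---|---|
| Real constants and noise, features given | Error $(1+\delta)\mathrm{OPT}+\varepsilon$ in time $\tilde O(\varepsilon^{-2})$ | Thm. 1 |
| Real constants and noise, features selected | Error $\varepsilon$ in time $\tilde O(d\,\varepsilon^{-2})$ | Thm. 2 |
| Only $\varepsilon^{-2+\eta}$ samples | No FPT statistical query algorithm | Thm. 3 |
| Varying noise variance, or unrestricted cosine | No FPT statistical query algorithm | Thm. 3 |
| Selection without perturbation | As hard as noisy sparse parity | Thm. 4 |

*Table 1.* Upper and lower bounds. The size $s$ affects only the factors hidden by $\tilde O$.

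The obstacle is that short formulas can have very thin features. A resonance of width $\varepsilon$ along an unknown surface can sit in $\varepsilon^{-\Omega(s)}$ nearly disjoint positions, and the loss of a wrong guess says almost nothing about the right one. We therefore search in the space of inputs. We partition the data with a polynomial, set aside the half where the current model fits best, and repeat on the rest. After logarithmically many rounds, the cells resolve every possible correction to the model. Averages over these cells give a better formula, and covariances within them point to missing features.

We review related work (§2) and fix the model and tools (§3). We then treat real constants (§4) and feature selection (§5), and prove lower bounds (§6). We close with implications (§7) and open problems (§8).

## 2 Background

**Symbolic Regression** Most SR systems fit constants by local optimization, whose failures can cause a correct structure to be discarded (Wang et al., 2026). Generalization bounds are available (Nomura et al., 2026), but they do not say how to find a good expression. On worst-case data, exactly fitting even $\max\{0,\langle w,\mathbf x\rangle+b\}$ is W[1]-hard in the number of constants (Froese et al., 2022).

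**Partitions and Proper Learning** The closest precedent for Theorem 1 is Li & Schmidt (2017). They estimate a univariate density by a piecewise polynomial, then project onto Gaussian mixtures by quantifier elimination. We borrow their use of polynomial surrogates and projection. Partitions guided by residuals appear in segmented regression, on intervals (Acharya et al., 2016) and on axis-parallel boxes (Diakonikolas et al., 2020). Boxes cannot resolve a thin curved feature with polylogarithmically many cells. We use the polynomial partitions of Guth & Katz (2015) instead. Repeatedly shrinking the active region is related to localization for halfspaces (Awasthi et al., 2017).

**Finding Relevant Variables** Randomly perturbing a distribution to expose relevant variables is due to Kalai et al. (2009). Later versions include Cornacchia et al. (2025) and Chandrasekaran & Klivans (2025). Squared labels were used for sparse polynomials by Andoni et al. (2014). Under Gaussian inputs, FPT algorithms exist for polynomials of few directions (Chen & Meka, 2020) and for ReLU networks (Chen et al., 2021). The latter treats $1/\varepsilon$ and the Lipschitz constant as parameters. For general multi-index models, Diakonikolas et al. (2025) grid the known directions and look for new ones through moments within each cell. Our screening step follows that pattern, but their number of cells is at least $\varepsilon^{-\Omega(k)}$ for $k$ directions.

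We know of no earlier algorithm for general formulas with real constants whose exponent of $1/\varepsilon$ is independent of $s$, even when the features are given.

## 3 Preliminaries

### 3.1 Symbolic Regression with Real Constants

**Definition 1** (Expression). Fix any subset $\mathcal P$ of the operators
$$+,\ -,\ \times,\ \div,\ |\cdot|,\ \min,\ \max,\ \sqrt{|\cdot|},\ \exp,\ \log,\ \tanh,\ \sin,\ \cos .$$
The arguments of $\sin$ and $\cos$ are clamped to a fixed bounded interval. An *expression* is a tree with operators from $\mathcal P$ at its internal nodes. Each leaf is a feature $x_i$ or an arbitrary real constant. Its *size* is its number of nodes.

**Definition 2** (Numerical Range). Let $M\ge10$. An expression is *$M$-safe* if, throughout $[0,1]^d$, every node has absolute value at most $M$, every divisor has absolute value at least $1/M$, and every argument of $\log$ is at least $1/M$. We write $\mathcal F_{s,M}$ for the $M$-safe expressions of size at most $s$ with values in $[-1,1]$.

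Safety rules out overflow. It allows slopes of order $M$ and peaks of width $1/M$. Our bounds depend only on $\log M$.

*Remark* 1 (Model of Computation). Like Soubki & Cranmer, we use a unit-cost real RAM that evaluates the primitives. As is usual in computational geometry, it can also find the real roots of a univariate polynomial in time polynomial in the degree.

### 3.2 Natural Data

A single parameter $\kappa\ge1$ quantifies the assumptions on the data.

**Definition 3** (Samples). The algorithm receives independent pairs $(\mathbf x,y)$, where $\mathbf x$ has an unknown distribution $\mu$ on $[0,1]^d$ and
$$y=g(\mathbf x)+\xi,\qquad |g|\le1,\qquad \mathbb E[\xi\mid\mathbf x]=0,\qquad \mathbb E[\xi^2\mid\mathbf x]=\sigma^2,\qquad \mathbb E[\xi^4\mid\mathbf x]\le\kappa .$$
The number $\sigma\ge0$ is unknown. Norms and inner products of functions are those of $L^2(\mu)$. The *error* of $f$ is $\mathcal E(f)=\|f-g\|^2$.

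**Definition 4** (Regular and Weakly Dependent). A distribution is *regular* if every set of at most $s$ features has a joint density whose logarithm is $\kappa$-Lipschitz in the sup norm. It is *weakly dependent* if, for every set $S$ of at most $s$ features, the range of $\mathbf x_S\mapsto\mathbb E[\mathbf x\mid\mathbf x_S]$ has Euclidean diameter at most $\kappa$.

Under regularity, all joint and conditional densities involving at most $s$ features lie in $[e^{-\kappa},e^\kappa]$.

**Definition 5** (Tilt). The *tilt* of $\mu_0$ by $\lambda$ is the distribution $\mu_\lambda\propto e^{\langle\lambda,\mathbf x\rangle}\mu_0$. We call $\mu_0$ *admissible* if $\mu_\lambda$ is regular and weakly dependent for every $\lambda\in[-1/\kappa,1/\kappa]^d$.

Independent features with log-Lipschitz densities are admissible, with $\kappa$ independent of $d$. This includes uniform sampling, as in the benchmark of Udrescu & Tegmark (2020). It also includes truncated Gaussians, for which a tilt just shifts the centre. Independent blocks of bounded size with log-Lipschitz joint densities are admissible too.

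**Conventions.** Throughout, $\varepsilon,\delta\in(0,\frac12]$ and
$$\Lambda=\delta^{-1}\log(M/\varepsilon).$$
The symbols $C$, $c$ and $O(\cdot)$ hide positive constants computable from $s$ and $\kappa$. For every $\eta>0$ we have $\log^Ct\le C_\eta t^\eta$, so a factor $\Lambda^{O(1)}$ is compatible with FPT running time.

Each randomized step is run with failure probability small enough for a union bound over all steps. This costs only logarithmic factors. We argue on the event that every step succeeds.

### 3.3 Tools

All semialgebraic objects below have dimension $O(1)$. A set has *complexity* at most $\Delta$ if it is defined by a Boolean formula of length at most $\Delta$ in sign conditions on real polynomials of degree at most $\Delta$. The complexity of a function is that of its graph. A *step function* of complexity $\Delta$ takes at most $\Delta$ values, each on a set of complexity at most $\Delta$.

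**Fact 1** (Collins, 1975; Basu et al., 2006). In bounded dimension, the following take polynomial time and have outputs of polynomial complexity: quantifier elimination, finding a point of a nonempty set, listing connected components, and cylindrical decomposition adapted to a list of sets.

**Fact 2** (Agarwal et al., 2013, Theorem 1.1). Given $n$ points in $\mathbb R^k$ and $r\le n$, one can compute in expected time $O(nr+r^3)$ a nonzero polynomial $P$ of degree $O(r^{1/k})$ such that each connected component of $\{P\ne0\}$ contains at most $n/r$ of the points.

**Fact 3** (Barone & Basu, 2012, Theorem 1.1). Let $P,Q$ be nonzero polynomials on $\mathbb R^k$ of degrees at most $D$ and $\Delta$, where $D\ge\Delta\ge1$. Then $\{Q=0\}$ meets $O(\Delta D^{k-1})$ components of $\{P\ne0\}$.

**Fact 4** (Khovanskii, 1991; Gabrielov & Vorobjov, 2004). There is a computable $K=K(s)$ such that every level set in the cube of a safe expression of size at most $s$ has at most $K$ connected components. The bound does not depend on $M$ or on the constants.

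To obtain Fact 4 from the cited bounds, introduce one variable per node. The level set is then a projection of a semi-Pfaffian set of bounded format.

**Fact 5** (Cell Averages). Let $B$ be an event determined by $\mathbf x$, and let $Z$ be a function of the sample with $\mathbb E[Z^2\mid\mathbf x]\le C$. From $O(\tau^{-2}\log(1/p))$ fresh samples one can estimate $\mathbb E[Z\mid B]$ within $\tau/\sqrt{\mu(B)}$, with probability $1-p$.

Indeed, apply the median-of-means estimator to the samples in $B$ and clip it to $[-\sqrt C,\sqrt C]$. If $\mu(B)\le\tau^2/(4C)$, clipping alone gives the bound. Otherwise at least half the expected number of samples fall in $B$, by the Chernoff bound.

The next two lemmas are proved in Appendix B.

**Lemma 1** (Surrogates). *Given $k\le s$ features and $\tau\in(0,\frac12]$, one can construct in time $\log^{O(1)}(M/\tau)$ a semialgebraic set $\Theta$ and a semialgebraic function $F_\theta(u)$ on $\Theta\times[0,1]^k$, with $|F|\le2$, such that:*

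1. *each $\theta\in\Theta$ encodes a $4M$-safe expression $f_\theta$ of size at most $s$ with $\sup|f_\theta-F_\theta|\le\tau$;*
2. *every member of $\mathcal F_{s,M}$ in these features is some $f_\theta$.*

**Lemma 2** (Rounded Integration). *Let $G(v,z)\in[0,C]$ be semialgebraic of complexity $\Delta$, with $z\in[0,1]^m$ and $0\le m\le s$. Put $I(v)=\int G(v,z)\,dz$. For $\gamma,\tau\in(0,\frac12]$, one can compute in time $(\Delta\gamma^{-1}\log(1/\tau))^{O(1)}$ a step function $J$ with $|J-I|\le\gamma I+\tau$.*

## 4 When Constants Are Tractable

We first suppose that the features to be used are given. The target $g$ is arbitrary and may depend on other features.

**Problem 1** (SR with Given Features). Given samples and a set $T$ of at most $s$ features, find an expression of size at most $s$ in $\mathbf x_T$ whose error is close to
$$\mathrm{OPT}_T=\inf\{\mathcal E(f): f\in\mathcal F_{s,M}\text{ uses only features in }T\}.$$

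**Theorem 1** (SR with Real Constants is FPT). *Let $\mu$ be regular. With $\varepsilon^{-2}\Lambda^{O(1)}$ samples and time, one can find, with probability at least $0.99$, a $4M$-safe expression $\hat f$ of size at most $s$ in $\mathbf x_T$ such that*
$$\mathcal E(\hat f)\le(1+\delta)\,\mathrm{OPT}_T+\varepsilon .$$

In this section $u=\mathbf x_T$ and $k=|T|$. A *model* is a semialgebraic function $h(u)$ of complexity $\Lambda^{O(1)}$ with $|h|\le2$. The auxiliary quantities $\Delta$, $1/\gamma$ and $\log(1/\tau)$ are always at most $\Lambda^{O(1)}$.

### 4.1 Dissecting the Residual

We begin with a partition on which every simple function is constant almost everywhere.

**Lemma 3** (One Partition). *Let $k\ge1$ and let $\nu$ have a density on $[0,1]^k$. With $\Lambda^{O(1)}$ samples from $\nu$ and time, one can partition the cube, up to a null set, into $\Lambda^{O(1)}$ pieces of complexity $\Lambda^{O(1)}$ and mass at most $1/20$. For every step function $J$ of complexity $\Delta$, the pieces on which $J$ is not constant have total mass at most $\gamma$.*

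*Proof.* Apply Fact 2 to a sample, with $r=\lceil C\Delta^3/\gamma\rceil^k$. The pieces are the components of $\{P\neq0\}$, intersected with the cube. By Fact 1, their number and complexity are $r^{O(1)}$.

Sets of this complexity are Boolean combinations of $r^{O(1)}$ halfspaces in $r^{O(1)}$ monomials, so they have VC dimension $r^{O(1)}$. By uniform convergence, a sample of size $\Lambda^{O(1)}$ ensures that each piece has $\nu$-mass at most $2/r\le1/20$.

Let $Q$ be the product of the nonzero polynomials describing the level sets of $J$. Its degree is at most $\Delta^3$, and $J$ is constant on each piece whose component avoids $\{Q=0\}$. By Fact 3, the other pieces have mass $O(\Delta^3r^{(k-1)/k})\cdot2/r\le\gamma$. $\square$

This is not yet enough, because all the error of a model may lie in the exceptional pieces. The next lemma bounds their share of the *error*. It is the main step of the paper, and Appendix A illustrates it.

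**Lemma 4** (Residual Dissection). *Given a model $h$, one can compute with $\tau^{-2}\Lambda^{O(1)}$ samples and time a partition of $[0,1]^k$ into $N=\Lambda^{O(1)}$ cells of complexity $\Lambda^{O(1)}$ with the following property. For every step function $J$ of complexity $\Delta$, the union $U$ of the cells on which $J$ is not constant satisfies*
$$\|(g-h)\mathbf 1_U\|^2\le\gamma\,\mathcal E(h)+\tau .$$

*Proof.* If $k=0$, use a single cell. Otherwise let $L$ be the least integer with $0.6^L\le\tau/18$, and let $R_0=[0,1]^k$. For a set $B$ of positive mass, put $w_B=\mathbb E[(g-h)^2\mid B]\le9$.

**Construction.** For $t=0,\dots,L-1$, do the following.

1. Apply Lemma 3 to $\nu=\mu(\cdot\mid R_t)$ with $\gamma'=\gamma/(3L)$, and intersect the pieces with $R_t$. Let $N_0$ bound their number.
2. Estimate their $\nu$-masses, with total absolute error at most $1/20$.
3. For each piece $B$, estimate $\mathbb E[(y-h)^2\mid B]=\sigma^2+w_B$ within $e_B=\tau'/\sqrt{\mu(B)}$, where $\tau'=\tau/(4LN_0)$.
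4. Sort the pieces by this estimate, smallest first. *Retire* the shortest prefix of estimated $\nu$-mass at least $1/2$. Let $R_{t+1}$ be the union of the remaining pieces.

The cells are the retired pieces, together with one last cell consisting of $R_L$ and the null sets left over.

**Cost.** Each round retires a $\nu$-mass between $0.45$ and $0.6$. Hence $0.4^t\le\mu(R_t)\le0.6^t$. Since $0.4\ge0.6^2$, every $R_t$ has mass $\Omega(\tau^2)$, and rejection sampling from $\nu$ fits within the budget. So does Step 3, by Fact 5. Complexities only add from one round to the next.

**Correctness.** The last cell contributes at most $9\cdot0.6^L\le\tau/2$. Now fix a round $t$. If $B$ is retired and $B'$ remains, the sorting gives
$$w_B\le w_{B'}+e_B+e_{B'},$$
because the unknown $\sigma^2$ cancels. Average over the remaining $B'$ with weights $\mu(B')$, using $\mu(B')e_{B'}\le\tau'$:
$$w_B\le e_B+\frac{\mathcal E(h)+N_0\tau'}{0.4\,\mu(R_t)}.$$
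The pieces retired in this round on which $J$ is not constant have total mass at most $\gamma'\mu(R_t)$. Their contribution is therefore
$$\sum_B\mu(B)w_B\le N_0\tau'+2.5\gamma'\big(\mathcal E(h)+N_0\tau'\big)\le\frac{\gamma\,\mathcal E(h)}L+\frac{\tau}{2L}.$$
Summing over the $L$ rounds proves the lemma. $\square$

### 4.2 From Cells to an Expression

The averages of the residual over these cells determine the errors of all expressions at once.

**Lemma 5** (Loss Summary). *Let $F_\theta$ be the surrogates of Lemma 1. Given a model $h$, one can compute with $\tau^{-2}\Lambda^{O(1)}$ samples and time a step function $J$ on $\Theta$, of complexity $\Lambda^{O(1)}$, such that for some number $b$ and all $\theta\in\Theta$,*
$$|J(\theta)+b-\mathcal E(F_\theta)|\le C\gamma\big(\mathcal E(F_\theta)+\mathcal E(h)\big)+C\tau/\gamma .$$

*Proof.* Write $\phi=F_\theta-h$. Apply Lemma 2 with $m=0$ to its positive and negative parts. This gives a step function $\tilde\phi$ with $|\tilde\phi-\phi|\le\gamma|\phi|+\tau$, of complexity at most some $\Delta=\Lambda^{O(1)}$ independent of $\theta$. Run Lemma 4 with parameters $(\Delta,\gamma^2,\tau)$.

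**Replacing the Residual.** Let $\alpha$ equal the mean of $g-h$ on each cell, and put $r=g-h-\alpha$. On each cell, $r$ has mean zero and no larger norm than $g-h$. Let $U$ be the union of the cells on which $\tilde\phi$ is not constant. Then
$$\langle r,\phi\rangle=\langle r\mathbf 1_U,\phi\rangle+\langle r\mathbf 1_{U^c},\phi-\tilde\phi\rangle,$$
and so
$$|\langle r,\phi\rangle|\le\big(\gamma\sqrt{\mathcal E(h)}+\sqrt\tau\big)\|\phi\|+\sqrt{\mathcal E(h)}\,\big(\gamma\|\phi\|+\tau\big).$$
By Fact 5 we can compute $\hat\alpha$, constant on cells, with $|\hat\alpha|\le3$ and $\|\hat\alpha-\alpha\|^2\le\tau$. The AM–GM inequality now gives
$$|\langle g-h-\hat\alpha,\phi\rangle|\le C\gamma\big(\mathcal E(h)+\|\phi\|^2\big)+C\tau/\gamma. \tag{1}$$
With $b=\mathcal E(h)-\|\hat\alpha\|^2$, expanding the square gives
$$\mathcal E(F_\theta)=b+\|\phi-\hat\alpha\|^2-2\langle g-h-\hat\alpha,\phi\rangle. \tag{2}$$

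**Integrating.** Let $p$ be the density of $u$. By regularity, a histogram $\hat p$ on a grid of side $c\gamma$, built from $\Lambda^{O(1)}$ samples, satisfies $|\hat p-p|\le\gamma p$. The function $(F_\theta-h-\hat\alpha)^2\hat p$ is a known semialgebraic function of $(\theta,u)$, of complexity $\Lambda^{O(1)}$. Lemma 2 yields a step function $J$ with
$$\big|J(\theta)-\|\phi-\hat\alpha\|^2\big|\le3\gamma\|\phi-\hat\alpha\|^2+\tau. \tag{3}$$
Finally, $\|\phi\|^2\le2\mathcal E(F_\theta)+2\mathcal E(h)$ and $\|\hat\alpha\|^2\le2\mathcal E(h)+2\tau$. Substituting these bounds into (1)–(3) proves the lemma. $\square$

*Proof of Theorem 1.* Take $\gamma=c\delta$ with $c$ small, so that $a=C\gamma\le\delta/10$ for the constant $C$ of Lemma 5. Take $\tau=\gamma^2\varepsilon$. By Lemma 1,
$$\mathrm{OPT}'=\inf_\theta\mathcal E(F_\theta)\le\mathrm{OPT}_T+O(\tau).$$

Start from $h=0$. In each round, compute $J$ from Lemma 5 and use Fact 1 to find a point $\theta'$ in its lowest nonempty level set. Replace $h$ by $h'=F_{\theta'}$. The model is always a single surrogate, so its complexity does not grow with the number of rounds.

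Since $J(\theta')\le J(\theta)$ for every $\theta$, Lemma 5 gives
$$(1-a)\,\mathcal E(h')\le(1+a)\,\mathrm{OPT}'+2a\,\mathcal E(h)+2a\varepsilon .$$
This recursion has contraction factor $2a/(1-a)\le1/2$, and its fixed point is
$$\frac{(1+a)\mathrm{OPT}'+2a\varepsilon}{1-3a}\le(1+\delta)\mathrm{OPT}'+\frac\varepsilon4 .$$
After $\lceil\log_2(4/\varepsilon)\rceil$ rounds we have $h=F_\theta$ with $\mathcal E(h)\le(1+\delta)\mathrm{OPT}'+\varepsilon/2$. Output $\hat f=f_\theta$. Its error differs from that of $h$ by $O(\tau)$, so both $h$ and $\hat f$ satisfy the stated bound when $c$ is small enough. $\square$

*Remark* 2. Trying every $T$ and comparing the results on fresh samples gives an FPT algorithm in $(s,d)$. Restricting $\Theta$ to one tree gives a global least-squares method for that model. Examples are rational functions, sums of Gaussian peaks, and ReLU or $\tanh$ networks of bounded size.

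*Remark* 3 (Compression). Apply Lemma 5 once more, to the final $h$. The resulting $J$ has size $\Lambda^{O(1)}$. Up to a common offset, it gives the error of every expression with relative accuracy $O(\delta)$ and additive accuracy $O(\varepsilon)$. This is an approximate form of the data kernels that Soubki & Cranmer ask about.

## 5 When Selection Is Tractable

We now remove the factor $d^s$. An adversary chooses the law and the distribution, after which the distribution is tilted slightly at random.

**Problem 2** (SR on Natural Data). An admissible $\mu_0$ and an expression $f^\star\in\mathcal F_{s,M}$ are fixed. Then $\lambda$ is drawn uniformly from $[-1/\kappa,1/\kappa]^d$. Given samples with $\mu=\mu_\lambda$, find an expression of size at most $s$ that competes with $f^\star$. None of $\mu_0$, $\lambda$ and $f^\star$ is known.

**Theorem 2** (SR is FPT by Size on Natural Data). *There is an algorithm for Problem 2 that uses*
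$$n=\varepsilon^{-2}\log(2d)\,\log^{O(1)}(M/\varepsilon)$$
*samples and time $nd\log^{O(1)}(M/\varepsilon)$. With probability at least $0.99$ over $\lambda$ and its run, it outputs a $4M$-safe expression $\hat f$ of size at most $s$ with*
$$\mathcal E(\hat f)\le C\,\mathcal E(f^\star)+\varepsilon .$$
*In particular, if $g=f^\star$ then $\|\hat f-f^\star\|^2\le\varepsilon$.*

Equivalently, when $M$ is polynomial in $n$, a table of $n$ rows is processed in time $d\,n^{1+o(1)}$, and the additive error is $n^{o(1)}\sqrt{\log(2d)/n}$. In this section $\delta=1/2$, and $S$ denotes the set of features occurring in $f^\star$.

### 5.1 Missing Features Leave a Trace

After a random tilt, some feature is correlated with a given expression or with its square. The strength of this correlation must not depend on the constants, however thin the features they create.

**Lemma 6** (Random Tilts). *For every $\beta>0$ there is an $\eta>0$, computable from $s,\kappa,\beta$, with the following property. Let $q\ge e^{-\kappa}$ be a probability density on $[0,1]^k$, where $1\le k\le s$. Let $f$ be a nonconstant safe expression of size at most $s$, and put $\psi=(f-\mathbb E_qf)/\sqrt{\mathrm{Var}_qf}$. Then for all but a $\beta$ fraction of $\lambda\in\Omega=[-1/\kappa,1/\kappa]^k$,*
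$$\max_{i\le k,\ j\in\{1,2\}}|\mathrm{Cov}_{q_\lambda}(z_i,\psi^j)|\ge\eta .$$

*Proof.* **A Cube of Constant Sign.** We use a counting argument in the style of Vitushkin (see Yomdin & Comte, 2004). Divide $[0,1]^k$ into $\ell^k$ closed cubes. Choose $t\in[\frac14,\frac12]$ so that $Z=\{|\psi|=t\}$ contains no grid vertex.

If a cube meets $Z$, take a face of least dimension that meets $Z$. This face has positive dimension and its relative boundary misses $Z$. Its relative interior therefore contains a whole component of the intersection of $Z$ with the flat spanned by the face.

There are at most $2^k(\ell+1)^{k-1}$ such flats. Each contains at most $2K$ components, by Fact 4, since fixing a feature turns it into a constant. Each face belongs to at most $2^k$ cubes. So at most $2K4^k(\ell+1)^{k-1}$ cubes meet $Z$. For a large computable $\ell$, some cube $Q$ misses $Z$.

Throughout $Q$ we have $\psi>t$, or $\psi<-t$, or $|\psi|<t$. Set $\chi=\psi$ in the first two cases and $\chi=\psi^2-1$ in the third. Then $\mathbb E_q\chi=0$ and $\mathbb E_q|\chi|\le2$. On $Q$, the function $\chi$ has constant sign and $|\chi|\ge1/4$. For the bump $b(z)=\mathrm{dist}(z,\mathbb R^k\setminus Q)$ it follows that $|\mathbb E_q[\chi b]|\ge c_1$.

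**One Good Tilt.** Define
$$A(\lambda)=\mathbb E_q[\chi e^{\langle\lambda,z\rangle}],\qquad Y(\lambda)=\mathbb E_q[e^{\langle\lambda,z\rangle}].$$
Approximate $b$ by a Bernstein polynomial, then replace each $z_i$ by $(e^{az_i}-1)/a$ for a small $a>0$. This approximates $b$ uniformly within $c_1/4$ by a linear combination of functions $e^{\langle\lambda,z\rangle}$ with $\lambda\in\Omega$. The absolute values of the coefficients sum to at most $C$. Hence $\sup_\Omega|A|\ge c_1/(2C)$.

On $\Omega$ we have $e^{-k}\le Y\le e^k$. The ratio $A/Y$ vanishes at $0$, and
$$\partial_i(A/Y)=\mathrm{Cov}_{q_\lambda}(z_i,\chi)=H_i/Y^2,\qquad H_i(\lambda)=\iint(z_i-z_i')\chi(z)e^{\langle\lambda,z+z'\rangle}q(z)q(z')\,dz\,dz' .$$
By the mean value theorem, $\sup_\Omega|H_i|\ge c_2$ for some $i$.

**Most Tilts.** On $\Omega$, the Taylor polynomial of $H_i$ of degree $D$ has error at most
$$r_D=2e^{2k}(2k)^{D+1}/(D+1)! .$$
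The Remez inequality of Brudnyi & Ganzburg (1973) states that $\sup_\Omega|P|\le(4k/\beta)^D\sup_E|P|$ whenever $P$ has degree at most $D$ and $E$ is at least a $\beta$ fraction of $\Omega$. So if $|H_i|\le r_D$ on a $\beta$ fraction of $\Omega$, then
$$c_2\le2r_D(4k/\beta)^D+r_D .$$
This is false for a large computable $D$. Fix such a $D$ and take $\eta=e^{-2k}r_D$, minimized over $k\le s$. $\square$

For $T\subseteq S$, write $u=\mathbf x_T$. Let $\Gamma_T=\mathbb E\,\mathrm{Var}(f^\star\mid u)$ be the variance that $T$ leaves unexplained. For a model $h(u)$, put
$$\phi=f^\star-h,\qquad V(u)=\mathbb E[\phi^2\mid u],$$
$$\Sigma(u)=\sum_{i\in S\setminus T}\Big(\sqrt{V(u)}\,|\mathrm{Cov}(x_i,\phi\mid u)|+|\mathrm{Cov}(x_i,\phi^2\mid u)|\Big).$$

**Lemma 7** (Trace). *With probability at least $0.995$ over $\lambda$, we have $\mathbb E\,\Sigma\ge c\,\Gamma_T$ simultaneously for all $T\subsetneq S$ and all models $h$.*

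*Proof.* Condition on the coordinates of $\lambda$ outside $S$. Let $q$ be the density that $\mathbf x_S$ would have if $\lambda_S=0$. Fix $T$. Under $\mu_\lambda$, the law of $\mathbf x_{S\setminus T}$ given $u$ is the tilt of $q(\cdot\mid u)$ by $\lambda_{S\setminus T}$. Let $m_0(u)$ and $V_0(u)$ be the mean and variance of $f^\star(u,\cdot)$ under $q(\cdot\mid u)$. Neither depends on $\lambda_S$.

Take $\beta=2^{-s}/400$. Call a point $u$ with $V_0(u)>0$ *good* if the conclusion of Lemma 6 holds for $f^\star(u,\cdot)$. By Fubini's theorem and Markov's inequality, with probability at least $1-2\beta$ the good points carry at least half of $\int V_0\,du$. By a union bound, this holds for every $T$ with probability at least $0.995$. This event does not involve $h$.

At a good point, some $i\in S\setminus T$ satisfies
$$\sqrt{V_0}\,|\mathrm{Cov}(x_i,\phi\mid u)|\ge\eta V_0\qquad\text{or}\qquad|\mathrm{Cov}(x_i,(f^\star-m_0)^2\mid u)|\ge\eta V_0 .$$
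Moreover,
$$\mathrm{Cov}(x_i,(f^\star-m_0)^2\mid u)=\mathrm{Cov}(x_i,\phi^2\mid u)+2(h-m_0)\,\mathrm{Cov}(x_i,\phi\mid u),$$
and $V_0+(h-m_0)^2=\mathbb E_q[\phi^2\mid u]\le e^{2\kappa}V$. In either case $\Sigma(u)\ge cV_0(u)$.

The density bounds then give $\mathbb E\,\Sigma\ge c\int V_0\,du$ and $\Gamma_T\le\mathbb E(f^\star-m_0)^2\le C\int V_0\,du$. $\square$

### 5.2 A Short List of Features

We cannot condition on an exact value of $u$. The cells of the dissection are an adequate substitute.

**Lemma 8** (Screening). *For every constant $C_1$ there are a constant $c_0>0$ and a procedure as follows. Given $T$ and a model $h$, it uses $\varepsilon^{-2}\Lambda^{O(1)}\log(2d)$ samples and time $d\Lambda^{O(1)}$ per sample, and lists $\Lambda^{O(1)}$ features. Suppose the event of Lemma 7 holds, $T\subsetneq S$, and*
$$\varepsilon\le\|\phi\|^2\le C_1\Gamma_T,\qquad\mathcal E(f^\star)\le c_0\|\phi\|^2 .$$
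*Then the list contains a member of $S\setminus T$.*

*Proof.* Let $\gamma$ and $c_0$ be small constants, chosen below, and let $\tau=\gamma\varepsilon$. The constants in (4) and (5) do not depend on them. Write $\rho=g-f^\star$. For a cell $B$, put
$$v_B=\mathbb E[\phi^2\mid B],\qquad A_{l,j}(B)=\mathrm{Cov}(x_l,\phi^j\mid B),\qquad\Sigma_B=\sum_{i\in S\setminus T}\big(\sqrt{v_B}\,|A_{i,1}(B)|+|A_{i,2}(B)|\big).$$
Since features lie in $[0,1]$, we have $\Sigma_B\le2sv_B$ and $\Sigma(u)\le2sV(u)$.

**The Cells.** Consider the nonnegative functions $H=x_i^a\phi_\pm^j$ for $i\in S\setminus T$, $a\in\{0,1\}$ and $j\in\{0,1,2\}$, where $\phi_\pm$ are the positive and negative parts and $\phi_\pm^0=1$. By Lemma 1, each is uniformly within $O(\tau^2)$ of a nonnegative semialgebraic function of complexity $\Lambda^{O(1)}$. By regularity, the conditional density of $\mathbf x_{S\setminus T}$ given $u$ is within a factor $1\pm\gamma$ of a step function on a grid. Lemma 2 therefore gives step functions $J_H(u)$ of complexity $\Lambda^{O(1)}$ with
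$$|J_H-\mathbb E[H\mid u]|\le C\gamma\,\mathbb E[H\mid u]+C\tau^2 .$$
The procedure does not know these functions. It needs only a bound $\Delta$ on the complexity of their common refinement. It runs Lemma 4 with $(\Delta,\gamma,\tau)$ and obtains $N$ cells. Call a cell *flat* if every $J_H$ is constant on it.

**The Trace Survives Averaging.** Average the last inequality over a flat cell $B$ and compare it with its value at $u\in B$. Since $\mathbb E[H\mid B]\le v_B^{j/2}$, we get
$$|\mathbb E[H\mid u]-\mathbb E[H\mid B]|\le C\gamma v_B^{j/2}+C\tau^2 .$$
A bound of the same form follows for $|\mathrm{Cov}(x_i,\phi^j\mid u)-A_{i,j}(B)|$. For small $\gamma$ we also get $\sqrt{V(u)}\le2\sqrt{v_B}+C\tau$. Hence, on flat cells,
$$\Sigma(u)\le2\Sigma_B+C\gamma v_B+C\tau. \tag{4}$$
Let $U$ be the union of the other cells. We have $\phi=(g-h)-\rho$ and $\mathcal E(h)\le4\|\phi\|^2$, so Lemma 4 gives $\|\phi\mathbf 1_U\|^2\le(8\gamma+2c_0)\|\phi\|^2+2\tau$. Combining this with (4) and Lemma 7,
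$$c\|\phi\|^2\le\mathbb E\,\Sigma\le2\sum_B\mu(B)\Sigma_B+C(\gamma+c_0)\|\phi\|^2. \tag{5}$$
Here we used $\tau\le\gamma\|\phi\|^2$. So there is a constant $c_1\le1$ with $\sum_B\mu(B)\Sigma_B\ge c_1\|\phi\|^2$ whenever $\gamma$ and $c_0$ are small enough.

**An Informative Cell.** Put $c_2=c_1/(8s)$. Some cell satisfies all three conditions
$$\Sigma_B\ge2sc_2v_B,\qquad\mu(B)v_B\ge c_2\|\phi\|^2/N,\qquad\mathbb E[\rho^2\mid B]\le(c_2/24)^2v_B. \tag{6}$$
Indeed, the cells failing any one condition contribute at most $c_1\|\phi\|^2/4$ to $\sum_B\mu(B)\Sigma_B$. For the first two this follows from $\sum_B\mu(B)v_B=\|\phi\|^2$ and $\Sigma_B\le2sv_B$. For the third, the contribution is at most $2s(24/c_2)^2c_0\|\phi\|^2$, and we choose $c_0$ accordingly.

Fix such a cell. By the first condition, $|A_{i,j}(B)|\ge c_2v_B^{j/2}$ for some $i\in S\setminus T$ and $j\in\{1,2\}$.

**Few Competitors.** Both $B$ and $\phi$ are determined by $\mathbf x_S$. Weak dependence gives
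$$\Big(\sum_{l=1}^dA_{l,j}(B)^2\Big)^{1/2}=\Big|\,\mathbb E\big[(\mathbb E[\mathbf x\mid\mathbf x_S]-\mathbb E[\mathbf x\mid B])\,\phi^j\mid B\big]\Big|_2\le\kappa v_B^{j/2}.$$
So at most $m=\lceil4\kappa^2/c_2^2\rceil$ features have $|A_{l,j}(B)|\ge c_2v_B^{j/2}/2$.

**The List.** For every cell $B'$, feature $l$ and $j\in\{1,2\}$, the procedure uses Fact 5 to estimate $\mathrm{Cov}(x_l,(y-h)^j\mid B')$ within $\tau_1/\sqrt{\mu(B')}$, where $\tau_1=c_2^2\varepsilon/(24N)$. For each pair $(B',j)$, it lists the $m$ features with the largest estimates in absolute value.

Because the noise has constant variance, the quantity estimated in our cell $B$ equals $\mathrm{Cov}(x_l,(\phi+\rho)^j\mid B)$. By the third condition in (6), this is within $c_2v_B^{j/2}/8$ of $A_{l,j}(B)$. By the second condition and $v_B\le9$,
$$\sqrt{\mu(B)}\,v_B^{j/2}\ge\mu(B)v_B/3\ge c_2\varepsilon/(3N),$$
so the sampling error is also at most $c_2v_B^{j/2}/8$. Every feature ranked at least as high as $i$ therefore has $|A_{l,j}(B)|\ge c_2v_B^{j/2}/2$. Hence $i$ is listed. $\square$

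### 5.3 The Search Tree

*Proof of Theorem 2.* **Algorithm.** Build a tree of feature sets with root $T=\emptyset$. At each node, run Theorem 1 to obtain an expression $\hat f_T$ and its final model $h_T$. If $|T|<s$, run Lemma 8 on $h_T$ and create a child $T\cup\{i\}$ for each listed $i\notin T$. Finally, estimate $\mathbb E(y-\hat f_T)^2$ within $\varepsilon$ at every node and return the best expression.

The tree has depth at most $s$ and branching $\Lambda^{O(1)}$, so it has $\Lambda^{O(1)}$ nodes. This gives the stated costs.

**Correctness.** Assume the event of Lemma 7 and consider a node $T\subseteq S$. Replace the features in $S\setminus T$ by uniformly random constants in $[0,1]$. The result is a member of $\mathcal F_{s,M}$ in the features $T$. Since conditional densities are at least $e^{-\kappa}$, its expected squared distance from $f^\star$ is at most $(1+e^\kappa)\Gamma_T$. Hence
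$$\mathrm{OPT}_T\le2\mathcal E(f^\star)+2(1+e^\kappa)\Gamma_T .$$
By Theorem 1, the function $\phi=f^\star-h_T$ satisfies
$$\|\phi\|^2\le2\mathcal E(h_T)+2\mathcal E(f^\star)\le6(1+e^\kappa)\Gamma_T+8\mathcal E(f^\star)+2\varepsilon .$$
Take $C_1=12(1+e^\kappa)$ in Lemma 8, and assume $c_0\le1/32$. There are two cases.

- If $\|\phi\|^2\ge8\varepsilon$ and $\mathcal E(f^\star)\le c_0\|\phi\|^2$, the last display gives $\|\phi\|^2\le C_1\Gamma_T$. In particular $T\ne S$. By Lemma 8, the node has a child contained in $S$.
- Otherwise $\|\phi\|^2\le8\varepsilon+\mathcal E(f^\star)/c_0$, and so $\mathcal E(\hat f_T)=O(\mathcal E(f^\star)+\varepsilon)$.

Starting from the root and following children contained in $S$, the first case occurs at most $|S|$ times. Some node is therefore in the second case. The final comparison loses at most $2\varepsilon$. Rescaling $\varepsilon$ by a constant completes the proof. $\square$

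## 6 When SR Stays Hard

We now examine the exponent of $\varepsilon$ and three of the assumptions. In this section $\mathcal P$ contains $+,-,\times,|\cdot|,\min$ and $\max$.

### 6.1 Statistical Query Lower Bounds

**Definition 6** (Statistical Queries; Feldman et al., 2017). A query is a function $q(\mathbf x,y)\in[0,1]$. If its mean is $p$, the oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$.

The oracle models averages over $n$ samples. Our algorithms likewise use the labels only through averages.

**Theorem 3** (Limits of Tractability). *Let $\mu$ be uniform on $[0,1]^k$ with $k\ge3$, and let $g\in\mathcal F_{s,M}$ with $s=O(k^2)$. Consider an algorithm using $\mathrm{VSTAT}(n)$ that outputs, with probability $2/3$, any function of error at most $\varepsilon$. In the worst case it needs the following numbers of queries, with constants depending on $k$ and $\eta$.*

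1. *With standard Gaussian noise, $M=O(1/\varepsilon)$ and $n\le\varepsilon^{-2+\eta}$ for a fixed $\eta\in(0,1)$, it needs $\Omega(\varepsilon^{2-\eta(k-1)/2})$. This also holds for every regular $\mu$.*
2. *With labels $\pm1$ of conditional mean $g$, $M=O(1/\varepsilon)$ and $n\le\varepsilon^{-k/4}$, it needs $\Omega(\varepsilon^{-(k-2)/4})$.*
3. *With an unclamped cosine, standard Gaussian noise and $\varepsilon=1/5$, it needs $\Omega(M^{k-1}/n)$.*

*Proof.* We use the correlation method of Feldman et al. (2017). Parts 1 and 2 hide a direction, as in Diakonikolas et al. (2017).

**General Bound.** Suppose $m$ instances have likelihood ratios $L_w$ with respect to a reference distribution, and that under the reference
$$\mathbb E(L_w-1)^2\le C,\qquad|\mathbb E(L_w-1)(L_{w'}-1)|\le1/(4n)\quad(w\ne w').$$
Let the oracle return the reference mean $p_0$ whenever this is allowed. If it is not allowed for instance $w$, then $D=|p_w-p_0|$ satisfies
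$$p_0(1-p_0)\le p_w(1-p_w)+D\le2nD^2 .$$
Suppose this happens for $t$ instances with the same sign of $p_w-p_0$. The query has reference variance at most $p_0(1-p_0)$, so Cauchy–Schwarz gives $t^2/(2n)\le Ct+t^2/(4n)$. Thus each query excludes $O(n)$ instances. If no output is correct for two instances, $\Omega(m/n)$ queries are needed.

For small $\vartheta$, there are $\Omega(\vartheta^{-(k-1)})$ unit vectors $w$ whose pairwise angles have sine at least $\vartheta$. For a small width $a$, put $t_w(\mathbf x)=\langle w,\mathbf x-\frac12\mathbf 1\rangle/a$. Let $\psi_0(t)=\max\{0,1-|t|\}$.

**Part 1.** Take $g_w=\psi_0(t_w)$ and $\vartheta=a^{\eta/2}$, with reference $g=0$. Volume estimates for one slab and for the intersection of two give $\|g_w\|^2=\Theta(a)$ and $\langle g_w,g_{w'}\rangle=O(a^2/\vartheta)$. These use only upper and lower bounds on the density. For $\varepsilon=ca$, no output is correct for two instances. Also
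$$\mathbb E(L_w-1)(L_{w'}-1)=\mathbb E\,e^{g_wg_{w'}}-1\in[0,\,2\langle g_w,g_{w'}\rangle].$$
For $w\ne w'$ and small $a$ this is at most $1/(4n)$, and the general bound applies.

**Part 2.** Let
$$\psi(t)=2^{-k}\sum_{l=0}^k(-1)^l\binom kl\psi_0(t-2l),\qquad\omega(\mathbf x)=\prod_{i=1}^k\big(x_i(1-x_i)\big)^k .$$
The function $\psi$ is a $k$-th finite difference, so it is orthogonal to polynomials of degree below $k$. Take $g_w=\omega\,\psi(t_w)$ and $\vartheta=\sqrt a$. The reference has uniformly random labels, so $L_w-1=y\,g_w$. Again $\|g_w\|^2=\Theta(a)$.

For $w\ne w'$, choose $v$ with $\langle w,v\rangle=1$, $\langle w',v\rangle=0$ and $|v|\le1/\vartheta$. Along lines parallel to $v$, the factor $\psi(t_{w'})$ is constant, and $\psi(t_w)$ is supported on a segment of length $O(a/\vartheta)$. Extended by zero, $\omega^2$ has $k$ bounded derivatives. Its Taylor polynomial of degree $k-1$ along such a line integrates to zero against $\psi(t_w)$. Hence
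$$|\langle g_w,g_{w'}\rangle|=O\big(a(a/\vartheta)^k\big)=O(a^{1+k/2}).$$
Apply the general bound with $\varepsilon=ca$ and $m=\Omega(a^{-(k-1)/2})$.

**Part 3.** Take $g_w=\cos2\pi(x_1+w_2x_2+\dots+w_kx_k)$ with integers $1\le w_i\le cM$. For distinct $w$, the phases are pairwise independent and uniform modulo $1$. In particular $\|g_w-g_{w'}\|=1$. Let the reference have the same marginals, with $y$ independent of $\mathbf x$. For each fixed $y$, the ratios $L_w$ are pairwise independent with mean one, so the correlations vanish. Jensen's inequality gives $\mathbb EL_w^2\le e^4$. The general bound applies with $m=\Omega(M^{k-1})$. $\square$

*Remark* 4. With Gaussian noise and unlimited time, least squares over a fine net of constants needs only $\tilde O(1/\varepsilon)$ samples. Within the statistical query model, part 1 shows that fixed-parameter tractability squares this number.

### 6.2 Selection Without a Tilt

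In *noisy sparse parity*, one sees uniform $\mathbf b\in\{\pm1\}^d$ with the label $\prod_{i\in S}b_i$, flipped with probability $1/4$. The task is to find the hidden set $S$ of size $k$. Known algorithms take time $d^{\Omega(k)}$ (see Valiant, 2015), and it is widely conjectured that none is FPT.

**Theorem 4** (The Tilt is Needed). *If Theorem 2 held for the uniform distribution with $\lambda=0$, then noisy sparse parity would be FPT.*

*Proof.* Draw $x_i$ uniformly from the lower or upper half of $[0,1]$, according to $b_i$. The label has conditional mean $g=\frac12\prod_{i\in S}b_i$ and constant conditional variance $3/4$. Let
$$f^\star=\tfrac12\prod_{i\in S}\max\{-1,\min\{1,M(x_i-\tfrac12)\}\}.$$
This expression has size $O(k)$. The label $y'=f^\star+(y-g)$ follows the law $f^\star$ as in Definition 3, and $y'=y$ except with probability $2k/M$.

With $\varepsilon=1/10$, the assumed algorithm uses $\log(2d)\log^{O(1)}M$ samples. For $M=C(k)\,d$ with $C(k)$ large, all their labels agree with $y'$ with probability $0.99$. An expression that omits a feature of $S$ is orthogonal to $f^\star$, so its error is at least $\|f^\star\|^2>1/10$. Thus $S$ is contained in the $O(k)$ features of the output. Testing all their subsets on fresh samples finds it. $\square$

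## 7 Discussion

Soubki & Cranmer trace the hardness of SR to selection, and leave the fitting of constants as a caveat. On natural data, neither forces the formula size into the exponent of $d$ or $1/\varepsilon$. This is consistent with their lower bounds, whose instances have Boolean features arranged by an adversary.

### 7.1 Practical Implications

**The Loss Is Not Enough** The difference between the squared losses of two candidates depends on the labels only through a correlation $\mathbb E[y\,q(\mathbf x)]$. In part 2 of Theorem 3, these correlations are unchanged if the noise is removed. So a search that only compares losses of bounded candidates, up to a fixed inverse-polynomial tolerance, cannot be FPT even on noiseless data. Our algorithm escapes by measuring *where* the squared residual is large.

**Screening Inside the Loop** Theorem 2 alternates between fitting and screening. It screens within regions chosen by the current residual, and tests each feature against both the residual and its square. This suggests repeating feature selection as the model improves.

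### 7.2 Limitations

**Dependence on Size** Repeated quantifier elimination makes the exponent of the logarithm enormous. The theorems classify the problem, and the algorithms are not practical as stated.

**Prediction and Identity** We return a formula of the right size with small error. It need not be syntactically equal to the true law, since the data may not distinguish the two.

**Scope** Theorem 3 concerns statistical query algorithms, and Theorem 4 gives hardness only under a conjecture. We have not shown that regularity and weak dependence are needed in their present form.

## 8 Conclusion

SR with real constants, noise and unknown features is fixed-parameter tractable in expression size on natural data, and runs in almost linear time. The proof rests on one construction: a polynomial partition, refined wherever the model fits worst, which captures everything that a short formula can learn from the residual.

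**Open Problems**

- **Single-exponential time:** Can the running time be reduced to $2^{O(s)}\mathrm{poly}(d,1/\varepsilon,\log M)$?
- **Strong dependence:** Does Theorem 2 survive when many features share a common cause?
- **Sharper approximation:** Can the factor $C$ in Theorem 2 be replaced by $1+\delta$?
- **General lower bounds:** Does the need for $\varepsilon^{-2}$ samples follow from a standard average-case assumption?

# A Dissection Example

This informal example illustrates Lemma 4. Let $h=0$, and let $g$ be a ridge of height one and width $a$ along an unknown curved surface in $[0,1]^k$. The error is of order $a$, and all of it lies on the ridge. Resolving the ridge with boxes takes a number of cells polynomial in $1/a$, with an exponent that grows with $k$.

In the first round of the dissection, only a small fraction of the pieces meet the ridge. The others have mean squared residual exactly $\sigma^2$, so the retired half carries essentially no error. The ridge now occupies about twice as large a share of the active region.

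The next partition is adapted to this new region, whatever its shape, and the argument repeats. After about $\log_2(1/a)$ rounds, the ridge fills a constant share of what remains. From then on, most pieces inside it are so thin that $g$ is nearly constant on them. The total number of cells is polylogarithmic in $1/a$.

# B Supplementary Proofs

*Proof of Lemma 1.* Let $\theta$ list the index of a labelled tree and the values of its constants. There are $O(1)$ trees.

Call the arguments of an operator *tolerable* if they obey the bounds of $4M$-safety, with the argument of $\exp$ at most $\log4M$. On tolerable arguments, each transcendental operator is within $\zeta$ of a semialgebraic function of complexity $\log^{O(1)}(M/\zeta)$:

- For $\exp$, use $0$ below $\log\zeta$ and a Taylor polynomial above it.
- For $\log$, use a Taylor polynomial about the midpoint of each of $O(\log M)$ dyadic intervals.
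- For $\tanh$, use $\pm1$ far from the origin and its formula in terms of $\exp$ elsewhere.
- For the clamped $\sin$ and $\cos$, use Taylor polynomials.

The other operators are already semialgebraic. Let $F_\theta$ be the expression with these replacements. Let $\Theta$ consist of the $\theta$ for which, at every point of the cube, this surrogate computation is $2M$-safe, has arguments of $\exp$ at most $\log2M$, and ends in $[-2,2]$. With one variable per node, Fact 1 gives descriptions of $\Theta$ and $F$ of complexity $\log^{O(1)}(M/\zeta)$.

Suppose that at some point either the true or the surrogate computation obeys these $2M$-bounds. If the two agree within $e\le M^{-2}$ at the children of a node, then both have tolerable arguments there, and they agree at the node within $M^{O(1)}\sqrt e+\zeta$. Take $\zeta=(\tau/M)^C$ with $C$ large in terms of $s$. Induction from the leaves shows that both computations are defined and agree within $\tau M^{-2}$ at every node.

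Starting from $\theta\in\Theta$, this gives property 1. Starting from a member of $\mathcal F_{s,M}$, it gives property 2. $\square$

*Proof of Lemma 2.* Put $\gamma'=\gamma/(m+1)$ and $\tau'=\tau/(m+1)$. Round $G$ down to a power of $1+\gamma'$, or to $0$ where $G<\tau'$. The result is a step function of polynomial complexity. We now integrate out one coordinate at a time.

Take a cylindrical decomposition adapted to the level sets of the current step function, with the coordinate to be integrated last. Over each base cell, the fibre $[0,1]$ is divided into a fixed number $r$ of intervals. The step function takes fixed values $g_1,\dots,g_r\le C$ on them. Their lengths $\ell_1,\dots,\ell_r$ are semialgebraic functions of the base point, of polynomial complexity. The integral is $\sum_ig_i\ell_i$.

Round each $\ell_i$ down to a power of $1+\gamma'$, or to $0$ where $\ell_i<\tau'/(Cr)$. The level sets of the rounded lengths are polynomially many sets in bounded dimension. By Fact 1, they divide the base into polynomially many parts. On each part the rounded sum is constant, so it is again a step function of polynomial complexity with values in $[0,C]$.

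Each of the $m+1$ rounding stages loses at most a factor $1+\gamma'$ and an additive $\tau'$. The final function therefore satisfies $(1-\gamma)I-\tau\le J\le I$. Since $m=O(1)$, the total cost is polynomial. $\square$
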